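# The Price of Optimal Control without Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Closed-form feedback has been proposed as a substitute for online optimization, in problems where control effort is free and unlimited. Here we bound what such feedback loses once effort is counted. We consider time-invariant, continuously differentiable convex costs and plants that a compensator reduces to chains of $r$ integrators, started at rest. We construct a continuous-time feedback that evaluates one gradient and costs at most 16 times the optimum, for every dimension, chain length and horizon, and under convex position constraints. The penalty on the compensated input may be any symmetric, coercive, closed convex function that scales at least quadratically, including hard saturation in any norm. If intermediate derivatives are also penalized or limited, the factor is at most $4e(2+\ln r)$. For coordinatewise quadratic weights and limits, the law needs only the gradient, linear combinations and clipping.

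Pseudoconvex costs behave differently. Consider a single integrator with quadratic effort and any time-invariant static feedback that uses only local information about the cost and heads for the center of round quadratics. Its worst-case ratio to the optimum is at least $2^{(d-1)/2}$ in dimension $d$, even if it uses derivatives of all orders. The same bound holds for strongly convex costs when effort is measured by path length.

## 1 Introduction

Optimal control balances how quickly a system reaches a good state against the effort spent on the way. Under constraints, this balance is usually computed online by model-predictive control [1], or tabulated offline at a size that can grow exponentially [2].

Hu and Haddadin [3] asked whether a formula can replace this computation. Their Dual Cost–Constraint projection (DCC) feeds a constrained Newton step back to the plant and is proposed for convex and certain pseudoconvex costs. In their problem the input is neither penalized nor bounded. The time instants therefore decouple, and optimal control reduces to following a pointwise minimizer. Their outlook leaves open the combination of input costs with inequality constraints, as well as a proof for chains of integrators.

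When effort is counted, the decoupling is lost. DCC can then be arbitrarily far from optimal, already for quadratic costs in the plane (Remark 1). We call the worst-case ratio between a controller's cost and the optimal cost its *price*. The question is whether a closed-form law can have a price independent of dimension and conditioning.

Several lines of work come close. Inverse-optimal designs give explicit laws, but the cost they minimize is derived from a Lyapunov function [4, 5]. Explicit reference governors enforce constraints without online optimization, with guarantees of feasibility and convergence [6, 7]. Casgrain and Kratsios [8] study our type of cost for a discrete-time single integrator. They characterize the optimal trajectories and note that these have no closed form in general. Competitive online optimization treats the harder case of adversarially changing costs [9–11]. Its algorithms solve a convex program at each step, and its ratios for quadratic effort diverge as the curvature of the cost vanishes. We know of no earlier price that is independent of dimension and conditioning and also covers saturation or higher-order dynamics.

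Here we introduce the *conditional-gradient feedback* (CGF), which has such a price for time-invariant convex costs, symmetric superlinear penalties and a start at rest. We also prove an exponential lower bound for pseudoconvex costs. It applies to every static local feedback that steers radially on round quadratics. Bounds on trajectory length were previously studied for particular dynamics, chiefly gradient descent [12–14]. Our lower bound shows that higher derivatives cannot remove the exponential growth.

## 2 Results

### 2.1 Problem class

We consider the plants

$$\theta^{(r)}=f_{\mathrm A}(x)+B(x)u=:v,\qquad x=(\theta,\dot\theta,\dots,\theta^{(r-1)}),\quad \theta\in\mathbb R^d, \tag{1}$$

with invertible $B(x)$. The case $r=1$ is the main system class of [3], and $r=2$ includes fully actuated robots. The compensator $u=B^{-1}(v-f_{\mathrm A})$ makes $v$ the input.

The plant starts at rest, which is no restriction when $r=1$. We place the origin at $\theta(0)$. The task is to keep $\theta$ in a closed convex set $\mathcal X$ and minimize

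$$J_T[\theta]=\int_0^T\Big(F(\theta)+\sum_{j=1}^r\psi_j(\theta^{(j)})\Big)\,dt,\qquad F:=\sigma-\inf_{\mathcal X}\sigma. \tag{2}$$

Here $\sigma$ is convex and continuously differentiable. The penalties $\psi_j$ are closed, convex and even, and $\psi_r$ is coercive. For some $p>1$ they satisfy $\psi_j(sv)\le s^p\psi_j(v)$ whenever $0<s\le1$. They may take the value $+\infty$, which expresses hard limits. The infimum of (2) is denoted by $J_T^*$.

### 2.2 Dynamical realization of near-optimal control

Fix constants $a_1,\dots,a_r>1$ and put $b_j=2^ja_1\cdots a_j$. Define

$$\Psi_t(w)=\sum_{j=1}^r\psi_j\Big(\frac{b_jw}{t^j}\Big),\qquad W(t,g)=\operatorname*{argmin}_{w\in\mathcal X}\big\{\langle g,w\rangle+\Psi_t(w)\big\}. \tag{3}$$

The map $W$ is determined by the limits and effort penalties. It does not depend on $\sigma$. The CGF is

$$\xi=\sum_{j<r}\kappa_jt^j\theta^{(j)},\qquad w\in W\big(t,\nabla\sigma(\xi)\big),\qquad v=\frac{1}{\gamma_rt^r}\Big(w-\sum_{j<r}\gamma_jt^j\theta^{(j)}\Big). \tag{4}$$

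With $\mathcal D=t\,d/dt$, its constant coefficients are defined by

$$\prod_{i=2}^r\Big(1+\frac{\mathcal D}{a_i}\Big)\theta=\sum_{j=0}^{r-1}\kappa_jt^j\theta^{(j)},\qquad \prod_{i=1}^r\Big(1+\frac{\mathcal D}{a_i}\Big)\theta=\sum_{j=0}^{r}\gamma_jt^j\theta^{(j)}.$$

The law evaluates the gradient at a look-ahead point $\xi$, converts it into a target $w$, and makes the plant follow a running average of past targets.

The main result (Theorem 1) is that, for suitable $a_i$, the closed loop respects all limits and satisfies

$$J_T[\theta]\le C\,J_T^*\qquad\text{for all }T\in(0,\infty]. \tag{5}$$

One can take $C=16$ if only $v$ is penalized or limited and $p\ge2$. In general one can take $C=\frac{2ep}{p-1}(2+\ln r)$. The law does not use the horizon, the minimizer, the minimum value or any curvature bound.

### 2.3 Hard limits in high-dimensional systems

Let $\mathcal X=\mathbb R^d$, let the effort be $|v|^2$, and let each component of $v$ be limited to $[-m,m]$. With $a_i=r+1$, the law (4) for $r=1$ and $r=2$ reads

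$$v=-\frac12\operatorname{sat}_m\Big(\frac t8\nabla\sigma(\theta)\Big)-\frac{2\theta}{t},$$

$$v=-\frac14\operatorname{sat}_m\Big(\frac{t^2}{72}\nabla\sigma\big(\theta+\tfrac t3\dot\theta\big)\Big)-\frac{7\dot\theta}{t}-\frac{9\theta}{t^2}.$$

Both satisfy the input limit and cost at most 16 times the constrained optimum.

More generally, let $\mathcal X$ be a box. Give the $k$-th component of $\theta^{(j)}$ a quadratic weight $\rho_{jk}\ge0$, with $\rho_{rk}>0$, and a limit $m_{jk}$. Then the $k$-th component of $W(t,g)$ is

$$-\frac{g_k}{2\sum_j\rho_{jk}b_j^2t^{-2j}},$$

clipped to the $k$-th side of the box and to $\pm\min_j m_{jk}t^j/b_j$. Computing $v$ takes one gradient and $O(rd)$ operations.

For general $\mathcal X$ and $\psi_j$, the map $W$ need not have such a formula. Other linear inequalities can instead be added to $\sigma$ as quadratic penalties, as in [3]. The factor in (5) does not depend on their weight.

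### 2.4 Pseudoconvex costs create an exponential barrier

Now let $r=1$, with no limits. Consider a static feedback $v=\mu_\sigma(x)$ that depends on $\sigma$ only near $x$. Assume that it points toward $c$ wherever $\sigma$ locally equals $\alpha|x-c|^2+\beta$. Gradient flow has this property. So do the Newton flow underlying DCC and every descent law that commutes with Euclidean isometries.

Theorem 2 shows that every such law has price at least $2^{(d-1)/2}$ in each of two settings:

- smooth pseudoconvex costs with effort $|v|^2$;
- smooth strongly convex costs with effort $|v|$.

Deterministic controllers with arbitrary memory, which sense the cost only along their own path, still have price at least $\sqrt d$ in both settings. Neither convexity nor $p>1$ can therefore be dropped from (5).

The exponential bound is not caused by the static form alone. For smooth strongly convex costs with known minimum value and effort $|v|^2$, a law of this kind has a constant price (Remark 2).

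## 3 Discussion

The equivalence in [3] between optimal control and pointwise optimization survives effort costs in an approximate form. Under the assumptions of Section 2.1, the optimal cost is comparable to the time integral of $\inf_{\mathcal X}(F+\Psi_t)$. The CGF achieves this integral up to a constant without solving any of the pointwise problems.

The results have several restrictions. Effort is measured on the compensated input $v$ and the other derivatives of $\theta$, rather than on $u$. Nonlinear equality constraints are not covered. The CGF runs in continuous time and has time-varying gains that are unbounded, and we prove no bound for a sampled implementation. We do not claim that 16 is the best constant. The costs constructed for the lower bound are very ill-conditioned, and we do not know whether radial steering can be removed from its hypotheses.

Some restriction on time variation is unavoidable. Let $\dot x=v$ be scalar, with $x(0)=0$ and effort $v^2$. Suppose the cost switches at $t=1$ from $x^2$ to $M(x\pm1)^2$, with an unannounced sign. The optimum is at most $4/3$, whereas a causal controller pays at least $\sqrt M$ for one of the signs.

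## 4 Methods

The upper bound combines three classical ideas. A Hardy inequality compares optimal control with a pointwise problem, as in the equivalence of the trace method and the $K$-method of interpolation theory [15]. The point $\xi$ follows a continuous-time conditional-gradient flow for that problem [16, 17]. A cascade of averaging filters, familiar from trajectory planning [18], then controls the derivatives. The new step is to fit these together on a logarithmic time scale. This gives a state feedback whose analysis uses no Euclidean structure of the effort.

For the lower bound, we construct the cost while the closed loop runs, changing it only below the level reached so far. A feedback with a finite price must cross every shallow crease in the cost promptly. This lets us force it along any strictly self-contracted polygon.

The forcing argument is the new part. We recall that exponentially long self-contracted curves were found in unpublished work of Angel, Bubeck, Merchán and Nazarov, and we claim no novelty for Lemma 10. The $\sqrt d$ bound adapts the hypercube argument from convex body chasing [19].

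# Supplementary Information

## S1 System and problem class

**Assumptions 1.**

1. The set $\mathcal X\subseteq\mathbb R^d$ is closed and convex and contains $0$.
2. The function $\sigma:\mathbb R^d\to\mathbb R$ is convex, continuously differentiable and bounded below on $\mathcal X$.
3. Each $\psi_j:\mathbb R^d\to[0,\infty]$ is convex, even and lower semicontinuous, with $\psi_j(0)=0$. For some $p>1$ and all $j$, $\psi_j(sv)\le s^p\psi_j(v)$ whenever $0<s\le1$.
4. $\psi_r(v)\to\infty$ as $|v|\to\infty$.

It follows that $s\mapsto\psi_j(sv)$ is nondecreasing for $s\ge0$, and that $\psi_r(v)/|v|\to\infty$.

A trajectory $\phi$ *starts at rest* if $\phi^{(r-1)}$ is locally absolutely continuous and $\phi^{(j)}(0)=0$ for $0\le j<r$. It is *admissible* if it also stays in $\mathcal X$. The infimum $J_T^*$ is taken over admissible trajectories. A *closed-loop trajectory* starts at rest and satisfies (4), with $v=\theta^{(r)}$, almost everywhere.

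**Problem 1.** Under Assumptions 1, find a feedback whose price is bounded independently of $d$, $\sigma$, $\mathcal X$ and $T$.

Let $\mathcal C$ be the class of $C^\infty$ strongly convex functions on $\mathbb R^d$. Let $\mathcal P$ consist of the functions $\varphi\circ f$ with minimum value $0$, where $f\in\mathcal C$ and $\varphi$ is smooth with $\varphi'>0$. All members of $\mathcal P$ are pseudoconvex.

**Problem 2.** For $\dot x=v$, $\mathcal X=\mathbb R^d$ and $T=\infty$, minimize the price over all initial states and

- (a) all $\sigma\in\mathcal P$, with effort $|v|^2$; or
- (b) all $\sigma\in\mathcal C$, with effort $|v|$.

A function is *round with center $c$* on an open set if it equals $\alpha|x-c|^2+\beta$ there, with $\alpha>0$.

**Definition 1.** A *radial static feedback* assigns to each cost $\sigma$ in the given class a vector field $\mu_\sigma$ such that:

1. $\dot x=\mu_\sigma(x)$ has a unique locally absolutely continuous solution on $[0,\infty)$ from every initial state;
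2. $\mu_\sigma(x)=\mu_{\tilde\sigma}(x)$ whenever $\sigma=\tilde\sigma$ near $x$;
3. $\mu_\sigma(x)$ is a nonnegative multiple of $c-x$ whenever $\sigma$ is round with center $c$ near $x$.

**Definition 2.** A *local controller* assigns a trajectory $x$ to each cost and initial state, subject to one condition. Replacing the cost by another that agrees with it near $x([0,t])$ leaves the trajectory on $[0,t]$ unchanged.

## S2 Main theorems: overview

Put

$$\Pi_j=\prod_{i=1}^j\Big(i-\frac1p\Big),\qquad E=\prod_{i=1}^r\frac{a_i}{a_i-1},\qquad \Lambda=\max\Big\{1,\max_{j:\,\psi_j\not\equiv0}\Big(\frac{b_j}{\Pi_j}\Big)^{1/j}\Big\},$$

and define the pointwise optimal value

$$K(t)=\inf_{y\in\mathcal X}\{F(y)+\Psi_t(y)\}.$$

The function $K$ is nonincreasing, and $0\le K\le F(0)$.

**Theorem 1.** *Under Assumptions 1, the CGF has a closed-loop trajectory on $[0,\infty)$. Every closed-loop trajectory is admissible and satisfies*

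$$J_T[\theta]\le E\int_0^TK(t)\,dt\le E\Lambda\,J_T^*\qquad\text{for all }T\in(0,\infty].$$

*In particular, the hard limits encoded in the $\psi_j$ hold almost everywhere. Moreover:*

1. *If $\psi_j\equiv0$ for $j<r$, $p\ge2$ and all $a_i=r+1$, then $E\Lambda\le16$.*
2. *If $a_i=1+ih_r$, where $h_r=\sum_{i=1}^r1/i$, then $E\Lambda\le\frac{2ep}{p-1}(2+\ln r)$.*

*Proof.* See Section S3. ∎

**Theorem 2.** *In both versions of Problem 2, every radial static feedback has price at least $2^{(d-1)/2}$, and every local controller has price at least $\sqrt d$.*

*Proof.* See Section S4. ∎

## S3 Derivation of the conditional-gradient feedback

Throughout the lemmas of this section, $T<\infty$.

### S3.1 From optimal control to pointwise optimization

**Lemma 1 (Hardy inequality).** *Let $\psi$ be one of the $\psi_j$, let $q>1/p$, and let $t^{q-1}z(t)$ be integrable on $(0,T)$. Then*

$$\int_0^T\psi\Big(\big(q-\tfrac1p\big)\int_0^1s^{q-1}z(st)\,ds\Big)dt\le\int_0^T\psi(z(t))\,dt.$$

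*Proof.* The function $\pi(s)=(q-1/p)s^{q-1-1/p}$ is a probability density on $(0,1)$. The argument of $\psi$ on the left is the $\pi$-average of $s^{1/p}z(st)$. By Jensen's inequality and Assumption 1.3, the integrand is at most $\int_0^1\pi(s)\,s\,\psi(z(st))\,ds$. Integrate in $t$ and use

$$\int_0^Ts\,\psi(z(st))\,dt=\int_0^{sT}\psi(z(t))\,dt\le\int_0^T\psi(z(t))\,dt.\qquad ∎$$

**Lemma 2.** $\int_0^TK(t)\,dt\le\Lambda J_T^*$.

*Proof.* Let $\phi$ be admissible and fix $j$. Put $z_i=\Pi_i\phi^{(j-i)}/t^i$ for $0\le i\le j$, with $\Pi_0=1$. Because $\phi$ starts at rest,

$$z_i(t)=\big(i-\tfrac1p\big)\int_0^1s^{i-1}z_{i-1}(st)\,ds.$$

Applying Lemma 1 for $i=1,\dots,j$ gives

$$\int_0^T\psi_j\big(\Pi_j\phi/t^j\big)\,dt\le\int_0^T\psi_j(\phi^{(j)})\,dt. \tag{6}$$

Now use $y=\phi(t/\Lambda)$ in the definition of $K(t)$ and substitute $t=\Lambda\tau$:

$$\int_0^TK\,dt\le\Lambda\int_0^{T/\Lambda}\Big(F(\phi(\tau))+\sum_j\psi_j\Big(\frac{b_j\phi(\tau)}{\Lambda^j\tau^j}\Big)\Big)d\tau.$$

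Since $\Lambda\ge1$, and $b_j/\Lambda^j\le\Pi_j$ whenever $\psi_j\not\equiv0$, inequality (6) bounds the right side by $\Lambda J_T[\phi]$. ∎

### S3.2 From targets to trajectories

For a bounded measurable function $\zeta$, define

$$(H_i\zeta)(t)=a_i\int_0^1s^{a_i-1}\zeta(st)\,ds.$$

This is the only bounded solution $y$ of $(1+\mathcal D/a_i)y=\zeta$ on $(0,T]$. The operators $H_i$ commute, and each gains one derivative on $(0,T]$.

**Lemma 3.** *Let $w:[0,T]\to\mathcal X$ be measurable, with $|w(t)|\le Mt^r$. Put $\xi=H_1w$ and $\theta=H_r\cdots H_1w$. Then $\theta$ is admissible and*

$$J_T[\theta]\le E\Big(1-\frac1{a_1}\Big)\int_0^TF(\xi)\,dt+\int_0^T\Psi_t(w)\,dt.$$

*Proof.* Each $H_i$ is an average, so $\xi$ and $\theta$ stay in $\mathcal X$. For any bounded $\mathcal X$-valued $\zeta$, Jensen's inequality and $F\ge0$ give

$$\int_0^TF(H_i\zeta)\,dt\le\int_0^1a_is^{a_i-2}\,ds\int_0^TF(\zeta)\,dt=\frac{a_i}{a_i-1}\int_0^TF(\zeta)\,dt.$$

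Applying this for $i=2,\dots,r$ bounds the state cost as claimed.

For the derivatives, define

$$L_i:=\frac{(\mathcal D-i+1)H_i}{2a_i}=\frac12I-\frac12\,\frac{a_i+i-1}{a_i}H_i.$$

These operators commute with one another and with all the $H_i$. Since $t^j\theta^{(j)}=\mathcal D(\mathcal D-1)\cdots(\mathcal D-j+1)\theta$, induction on $j$ gives

$$t^j\theta^{(j)}=L_1\cdots L_j\,H_{j+1}\cdots H_r\,(b_jw). \tag{7}$$

Thus $\theta^{(j)}=O(t^{r-j})$ for $j\le r$, and $\theta$ starts at rest.

Fix $j$ and consider the convex even functional

$$\mathcal M[\zeta]=\int_0^T\psi_j\big(\zeta(t)/t^j\big)\,dt.$$

Lemma 1, with $q=a_i+j$ and $z=\zeta/t^j$, shows that

$$\mathcal M[cH_i\zeta]\le\mathcal M[\zeta]\qquad\text{whenever }|c|\le\frac{a_i+j-1/p}{a_i}.$$

This range contains $c=1$. For $i\le j$ it also contains $c=-(a_i+i-1)/a_i$, so convexity gives $\mathcal M[L_i\zeta]\le\mathcal M[\zeta]$. No operator in (7) therefore increases $\mathcal M$, and

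$$\int_0^T\psi_j(\theta^{(j)})\,dt\le\int_0^T\psi_j(b_jw/t^j)\,dt.$$

Summing over $j$ completes the proof. ∎

### S3.3 The closed loop

By superlinearity of $\psi_r$, each $W(t,g)$ is nonempty, convex and compact. Comparison with the candidate $0$ shows that its elements satisfy $\psi_r(b_rw/t^r)\le|g||w|$. Hence

$$|w|\le Mt^r\qquad\text{for }w\in W(t,g), \tag{8}$$

with $M$ uniform over bounded sets of $t>0$ and $g$.

The law (4) states that

$$\xi=\prod_{i=2}^r(1+\mathcal D/a_i)\theta,\qquad (1+\mathcal D/a_1)\xi=w.$$

Along a closed-loop trajectory $\xi$ is continuous, so (8) applies. The uniqueness property of the $H_i$ then gives $\theta=H_r\cdots H_1w$ and

$$\xi=H_1w,\qquad w(t)\in W\big(t,\nabla\sigma(\xi(t))\big)\quad\text{almost everywhere}. \tag{9}$$

Conversely, by (8) and Lemma 3, every locally bounded solution of (9) gives a closed-loop trajectory.

**Lemma 4.** *Every bounded solution of (9) on $[0,T]$ satisfies*

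$$\Big(1-\frac1{a_1}\Big)\int_0^TF(\xi)\,dt+\int_0^T\Psi_t(w)\,dt\le\int_0^TK\,dt.$$

*Proof.* We have $t\dot\xi=a_1(w-\xi)$, so $\xi$ is Lipschitz by (8). Write $g=\nabla\sigma(\xi)$. For any $y\in\mathcal X$, the definition of $W$ and convexity of $\sigma$ give

$$\frac t{a_1}\frac d{dt}F(\xi)+\Psi_t(w)=\langle g,w-\xi\rangle+\Psi_t(w)\le\langle g,y-\xi\rangle+\Psi_t(y)\le F(y)+\Psi_t(y)-F(\xi).$$

Take the infimum over $y$ and integrate. The claim follows from

$$\int_0^Tt\,\frac d{dt}F(\xi)\,dt=TF(\xi(T))-\int_0^TF(\xi)\,dt$$

and $F(\xi(T))\ge0$. ∎

For existence we use the following standard facts [20, Chapter 2]. Suppose a set-valued map $G(t,\xi)$ on an open set is locally bounded, has a closed graph and has nonempty convex values. Then $\dot\xi\in G(t,\xi)$ has local solutions, locally uniform limits of solutions are solutions, and a solution whose graph stays in a compact subset can be continued.

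**Lemma 5.** *System (9) has a locally bounded solution on $[0,\infty)$.*

*Proof.* We first show that $W$ has a closed graph for $t>0$. Let $(t_n,g_n,w_n)\to(t,g,w)$ with $w_n\in W(t_n,g_n)$. Given $y\in\mathcal X$, put $y_n=\min\{1,(t_n/t)^r\}\,y$. Then $y_n\in\mathcal X$, $y_n\to y$ and $\Psi_{t_n}(y_n)\le\Psi_t(y)$. Comparing $w_n$ with $y_n$ and using lower semicontinuity gives $w\in W(t,g)$.

The quoted facts therefore apply to

$$\dot\xi\in\frac{a_1}{t}\big(W(t,\nabla\sigma(\xi))-\xi\big),\qquad t>0.$$

Start at time $\delta>0$ with $\xi(\delta)=0$, and extend $\xi$ and $w$ by zero to earlier times. Then $\xi=H_1w$. While $t\le1$ and $|\xi|\le1$, inequality (8) gives

$$|\xi|\le Mt^r,\qquad |\dot\xi|\le2a_1Mt^{r-1}.$$

These bounds thus hold on an interval $[0,t_0]$ independent of $\delta$. Letting $\delta\to0$ and applying the Arzelà–Ascoli theorem gives a solution of (9) on that interval.

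On any interval of existence, Lemma 4 gives $\int_0^T\Psi_t(w)\,dt\le TF(0)$. Superlinearity of $\psi_r$ then keeps $\int_0^T|w|\,dt$ bounded for bounded $T$. Hence $\xi=H_1w$ cannot escape in finite time, and the solution continues to $[0,\infty)$. ∎

**Proof of Theorem 1.** Lemma 5 gives existence. For finite $T$, Lemmas 3 and 4 and $E\ge1$ give the first inequality, and Lemma 2 gives the second. In particular, $J_T[\theta]\le ETF(0)<\infty$, so the hard limits hold. The case $T=\infty$ follows by monotone convergence and $J_T^*\le J_\infty^*$.

For statement 1 it suffices to take $p=2$. Then

$$E\Lambda=2(r+1)(1+1/r)^r\,\Pi_r^{-1/r}.$$

Concavity of the logarithm gives $\ln\Pi_r\ge\int_0^r\ln s\,ds=r\ln r-r$. Hence $E\Lambda\le2e(1+1/r)^{r+1}<16$ for $r\ge7$. For $r=1$ the value is exactly 16. For $r=2,\dots,6$ it is below $15.6,\ 15.4,\ 15.3,\ 15.2,\ 15.2$, respectively.

For statement 2,

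$$E=\prod_{i=1}^r\Big(1+\frac1{ih_r}\Big)\le e,\qquad \frac{2a_i}{i-1/p}\le\frac{2p}{p-1}(1+h_r).$$

The second bound also bounds $\Lambda$, and $h_r\le1+\ln r$. ∎

## S4 Barrier analysis

Fix either version of Problem 2 and a radial static feedback with finite price $C_0$. Choose $C>\max\{C_0,1\}$ and $\varepsilon>0$ with $C_0(1+\varepsilon/2)\le C$.

### S4.1 Changing the cost below the current level

**Lemma 6.** *Let $f\in\mathcal C$, $\min f<\lambda_1<\lambda_2$ and $c\in\mathbb R^d$. Put $\beta=(\lambda_1+\lambda_2)/2$ and $Q(x)=\alpha|x-c|^2+\beta$. For every sufficiently small $\alpha>0$, there is $\tilde f\in\mathcal C$ with $\tilde f\ge\max\{f,Q\}$ and*

$$\tilde f=f\ \text{ on }\{f\ge\lambda_2\},\qquad \tilde f\le\lambda_2\ \text{ on }\{f\le\lambda_2\},\qquad \tilde f=Q\ \text{ on }\{f\le\lambda_1\}.$$

*Proof.* Put $\eta=(\lambda_2-\lambda_1)/4$. Since $f$ grows at least quadratically, small $\alpha$ gives $\alpha|x-c|^2\le\eta+(f(x)-\lambda_2)_+$ everywhere. Hence $f-Q\ge\eta$ on $\{f\ge\lambda_2\}$. Also, $Q-f\ge\eta$ on $\{f\le\lambda_1\}$.

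Let $\chi$ be smooth and convex, with $\chi(s)=|s|$ for $|s|\ge\eta$. Define the regularized maximum

$$\tilde f=\tfrac12\big(f+Q+\chi(f-Q)\big).$$

Its Hessian is a convex combination of those of $f$ and $Q$ plus a positive semidefinite term, so $\tilde f\in\mathcal C$. The two equalities follow from the choice of $\chi$, and $\chi(s)\ge|s|$ gives the lower bound. Finally, $\tilde f=\lambda_2$ on the boundary of $\{f\le\lambda_2\}$, so convexity gives the upper bound inside. ∎

Let $f\in\mathcal C$ and $1<\min f<\lambda\le f(x)$. The *descent of $f$ from $x$ to level $\lambda$* is the closed-loop trajectory from $x$, stopped when it first meets $\{f\le\lambda\}$. It is computed for any cost in the class that agrees with $f$ near $\{f\ge\lambda\}$.

Such a cost exists. In version (b), take $f$ itself. In version (a), take $\varphi\circ f$, where $\varphi$ is the identity near $[\lambda,\infty)$ and $\varphi(\min f)=0$. By Definition 1, the descent does not depend on the choice.

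**Lemma 7.** *If also $f(x)\le1+\varepsilon$, the descent ends in finite time and has length at most $C\operatorname{dist}(x,\{f\le\lambda\})$.*

*Proof.* Choose $z$ and levels with $f(z)<\lambda_1<\lambda_2<\lambda$, and apply Lemma 6 with center $z$. In version (a), compose the result with a function $\varphi$ that is the identity on $[\lambda_2,\infty)$ and maps the minimum value to $0$. In both versions we obtain a cost $\sigma$ that equals $f$ on $\{f>\lambda_2\}$ and is minimized at $z$.

The closed-loop cost $J$ is finite, so the trajectory reaches level $\lambda$. Let $\ell$ be its length up to that time.

In version (b), traversing $[x,z]$ arbitrarily fast shows that $J_\infty^*\le|x-z|$, while $J\ge\ell$.

In version (a), traversing $[x,z]$ at unit speed gives $J_\infty^*\le(2+\varepsilon)|x-z|$. Along the descent $\sigma\ge1$, so $\sigma+|v|^2\ge2|v|$ and $J\ge2\ell$.

In either case, $\ell\le C|x-z|$. Take the infimum over $z$. ∎

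### S4.2 Steering the feedback

Fix an initial state $p_0$. A pair $(f,x)$ is a *stage* if $f\in\mathcal C$,

$$1<\min f<f(x)\le f(p_0)\le1+\varepsilon,$$

and the descent of $f$ from $p_0$ to level $f(x)$ ends at $x$. The *length* of the stage is the length of this descent. Its *normal* is $-\nabla f(x)/|\nabla f(x)|$. It *encloses* a compact set $Z$ if $f<f(x)$ on $Z$.

**Lemma 8 (turning).** *Let a stage $(f,x)$ enclose a nonempty compact set $Z$. Let $\nu'$ be a unit vector with $\langle\nu',z-x\rangle>0$ on $Z$. For every $\delta>0$, there is a stage $(\tilde f,\tilde x)$, at least as long and still enclosing $Z$, such that:*

1. *$|\tilde x-x|<\delta$, and its normal is within $\delta$ of $\nu'$;*
2. *$\tilde f$ is round on an open convex set containing $Z\cup\{\tilde x\}$, with center farther than $1/\delta$ from $\tilde x$.*

*Proof.* Let $\nu$ be the normal of $(f,x)$. Suppose first that $|\nu-\nu'|\le1/(2C)$.

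Put $c=x+R\nu'$, with $R>2/\delta$ so large that $|z-c|<R$ on $Z$. For small $s>0$, define

$$Y=\{y:\ |y-x|\le Cs,\ \ |y-c|\le R-s\}.$$

Every $y\in Y$ satisfies $\langle\nu',y-x\rangle\ge s$, and hence $\langle\nu,y-x\rangle\ge s/2$. Taylor's formula gives

$$f(y)\le f(x)-\tfrac s2|\nabla f(x)|+O(s^2).$$

Choose $s$ so small that $f<f(x)$ on $Y$ and $|z-c|<R-s$ on $Z$. Then choose $\lambda_1<\lambda_2<f(x)$ with $Y\cup Z\subset U:=\{f<\lambda_1\}$.

Apply Lemma 6 with center $c$. This leaves the descent from $p_0$ to $x$ unchanged. The point $x+s\nu'$ lies in $Y$ and has value

$$\lambda:=\tilde f(x+s\nu')=\alpha(R-s)^2+\beta<f(x).$$

Moreover, $\tilde f<\lambda$ on $Z$.

By Lemma 7, the descent of $\tilde f$ from $x$ to level $\lambda$ ends at a point $\tilde x$ with $|\tilde x-x|\le Cs$. Since $\tilde f\ge Q$, we also have $|\tilde x-c|\le R-s$. Thus $\tilde x\in Y\subset U$, where $\tilde f$ is round.

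The feedback is static, so the two descents concatenate and $(\tilde f,\tilde x)$ is a stage. As $s\to0$, its endpoint tends to $x$ and its normal tends to $\nu'$. This proves the special case.

In general, convexity gives $\langle\nu,z-x\rangle>0$ on $Z$. Hence $\nu\ne-\nu'$, and the same strict inequality holds uniformly for all unit vectors on the shorter arc from $\nu$ to $\nu'$. Divide this arc into finitely many steps of size at most $1/(4C)$, and apply the special case once per step. With sufficiently small tolerances, each normal stays within $1/(4C)$ of its division point, the strict inequalities persist, and the total displacement is below $\delta$. ∎

A polygon $p_0,\dots,p_m$ with nonzero edges is *strictly self-contracted* if

$$\langle p_k-p_{k-1},\,p_l-p_k\rangle>0\qquad\text{for }1\le k<l\le m. \tag{10}$$

Let $\ell_k$ and $\nu_k$ denote the length and unit direction of its $k$-th edge.

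**Lemma 9.** *Every strictly self-contracted polygon satisfies $\sum_k\ell_k\le C|p_m-p_0|$.*

*Proof.* Choose $\rho>0$ such that $2\rho<\ell_k$ for all $k$, and $2\rho<\langle\nu_k,p_l-p_k\rangle$ for all $k<l$. Let $Z_k$ be the union of the closed balls of radius $\rho$ about the vertices $p_l$ with $l>k$. Then

$$\langle\nu_{k+1},z-p_k\rangle>\rho\ \text{ on }Z_k,\qquad \langle\nu_{k+1},z-p_{k+1}\rangle>\rho\ \text{ on }Z_{k+1}. \tag{11}$$

We prove by induction that there are stages enclosing $Z_k$, of length at least $\ell_1+\dots+\ell_k$, with endpoints arbitrarily close to $p_k$.

For $k=0$, take $x=p_0$ and

$$f(y)=1+\varepsilon/2+\alpha|y-p_0-R\nu_1|^2,$$

with $R$ large and then $\alpha$ small.

For the induction step, take a stage with endpoint within $\delta<\rho$ of $p_k$. By (11), Lemma 8 applies with $Z=Z_k$ and $\nu'=\nu_{k+1}$. It gives a stage $(\tilde f,\tilde x)$ with normal $\tilde\nu$. Put $x'=\tilde x+\ell_{k+1}\tilde\nu$.

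As $\delta\to0$, we have $x'\to p_{k+1}$. For small $\delta$, therefore, $x'\in Z_k$, and the segment $[\tilde x,x']$ lies in the open set where $\tilde f$ is round. The center is $c=x'+R'\tilde\nu$, with $R'\to\infty$ as $\delta\to0$.

By Definition 1.3, the descent from $\tilde x$ to level $\tilde f(x')$ stays on this segment. By Lemma 7, it reaches $x'$. Thus $(\tilde f,x')$ is a stage, and the length has increased by $\ell_{k+1}$.

For $z\in Z_{k+1}$ and small $\delta$, inequality (11) gives

$$|z-c|^2-|x'-c|^2=|z-x'|^2-2R'\langle\tilde\nu,z-x'\rangle<0.$$

Since $Z_{k+1}\subset Z_k$ also lies in the round region, the new stage encloses $Z_{k+1}$. This completes the induction.

At $k=m$, apply Lemma 7 to the whole descent from $p_0$, and let its endpoint tend to $p_m$. ∎

### S4.3 Exponential growth

**Lemma 10.** *For every $0<q<\sqrt2$, there is a strictly self-contracted polygon in $\mathbb R^d$ of length at least $q^{d-1}|p_m-p_0|$.*

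*Proof.* For $d=1$, take a segment. Given a polygon in $\mathbb R^{d-1}$, let $e_d$ be the new coordinate direction. Choose $\tau,\omega\in(0,1)$ with

$$\tau+(1-\tau)\sqrt{1+\omega^2}\ge q.$$

Keep the last fraction $\tau$ of each edge. Replace the rest by $N$ equal teeth in direction $e_d$, with slopes $\pm\omega$. The endpoints are unchanged, and the length grows by a factor of at least $q$.

It remains to check (10). Consider a new edge over the $k$-th old edge. Its direction is $\nu_k+\varsigma e_d$, with $\varsigma\in\{0,\pm\omega\}$. Let $y$ be its endpoint and $y'$ a later vertex.

If $y'$ lies over the same old edge, the height is $\omega$-Lipschitz along that edge, so

$$\langle\nu_k+\varsigma e_d,\,y'-y\rangle\ge(1-\omega^2)\langle\nu_k,y'-y\rangle>0.$$

Otherwise, $\langle\nu_k,y'-p_k\rangle>0$ by (10) for the old polygon. If $\varsigma=0$, then $y=p_k$ and this is the required inequality. If $\varsigma\ne0$, then $\langle\nu_k,p_k-y\rangle\ge\tau\ell_k$. For large $N$ this exceeds every tooth height, so the inner product is again positive. ∎

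**Proof of Theorem 2.** Lemmas 9 and 10 give $C\ge2^{(d-1)/2}$. A price is always at least 1, so we may let $C\downarrow C_0$. This proves the first statement.

Now let $C_0$ be the price of a local controller started at $p_0=0$. By Definition 2, descents from $p_0$ are well defined, and the proof of Lemma 7 applies to them.

Begin with a stage $(f,0)$ that encloses the vertices $z\in\{\pm1\}^d$ with $z_1=1$. In phase $j=1,\dots,d$, choose a sign $s_j$ with $s_jx_j\le0$ at the current endpoint $x$, taking $s_1=1$. Retain only the vertices with $z_j=s_j$.

Apply Lemma 6 below the current level, with center $Rs_je_j$ and with all retained vertices in $\{f<\lambda_1\}$. Continue the descent to the level $\alpha(R-1+\delta)^2+\beta$, where $0<\delta<1$. For large $R$ and small $\alpha$, this level is below the current one and above the values at all retained vertices.

Since $\tilde f\ge Q$, the new endpoint satisfies $s_jx_j\ge1-\delta$. Each phase therefore adds at least $1-\delta$ to the length. The last stage encloses a vertex of norm $\sqrt d$, so Lemma 7 gives $d(1-\delta)\le C\sqrt d$. Let $\delta\to0$ and $C\downarrow C_0$. ∎

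## S5 Remarks on static feedback for convex costs

**Remark 1 (Newton feedback).** Without constraints, DCC reduces to Newton flow. On a quadratic cost it follows the segment to the minimizer, whatever positive scalar gain is used. Take effort $|v|^2$ and

$$\sigma(x)=M^2x_1^2+M^{-2}x_2^2,\qquad x(0)=(1/M,1).$$

The two scalar linear-quadratic problems give $J_\infty^*=2/M$. Any motion along the segment to the origin costs at least

$$2\int\sqrt\sigma\,|dx|\ge\sqrt{\sigma(x(0))}\,|x(0)|\ge1.$$

The price is therefore unbounded for $d=2$.

**Remark 2 (a static law with constant price).** Let $\sigma\in\mathcal C$ have minimum value $0$, and let the effort be $|v|^2$. Along $\dot x=-\frac t2\nabla\sigma(x)$, every finite-cost competitor $\phi$ with the same initial state satisfies

$$\frac d{dt}\frac{|x-\phi|^2}{t}\le\sigma(\phi)-\sigma(x)+|\dot\phi|^2.$$

The quotient tends to $0$ as $t\to0$, so $\int_0^\infty\sigma(x)\,dt\le J_\infty^*$. Integration by parts gives $\int_0^\infty|\dot x|^2dt\le\frac12\int_0^\infty\sigma(x)\,dt$.

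The radial static feedback $v=-\sqrt\sigma\,\nabla\sigma/|\nabla\sigma|$, with $v=0$ at the minimizer, follows the same curve at the speed that minimizes its cost. Its price on this class is thus at most $3/2$. By Theorem 2, its price on $\mathcal P$ is at least $2^{(d-1)/2}$.
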